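# An Unsolvability Theorem for Equivariant Convolution Kernels of Non-Compact Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear layers of group equivariant convolutional networks are convolutions with $G$-steerable kernels. For compact $G$, the Wigner-Eckart theorem of Lang and Weiler provides an explicit basis of these kernels. Its authors asked for an extension to non-compact groups and suggested groups of type I as a possible setting. This work shows that the equivariant layers of type I groups admit no such description, and determines what one finds instead. We prove that the spaces of tempered steerable kernels of constraints with rational data are, up to isomorphism, exactly the spaces of polynomially bounded sequences cut out by a computably enumerable list of linear relations. All of them occur for a *single* solvable type I group of triangular $8\times 8$ matrices. For this group, 1) the existence of a nonzero equivariant layer is undecidable, 2) some infinite-dimensional kernel spaces have no nonzero computable element, and 3) some kernel spaces have no Schauder basis. If the group is allowed to vary, the same phenomena occur between scalar fields.

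## 1 Introduction

Symmetries are useful in physics because their consequences can be worked out. Once it is known how states and observables transform, representation theory tells us which transitions are allowed and how many numbers are needed to describe them. This does not require solving any equation of motion.

Equivariant deep learning rests on the same expectation. One chooses a symmetry group and transformation laws for the features, solves the resulting linear constraint once, and learns the coefficients in a basis of solutions. For convolutional networks, the solutions are the $G$-*steerable kernels* (Cohen & Welling, 2017; Cohen et al., 2019). Lang & Weiler (2021) found them for every compact group $G$, in terms of endomorphisms, Clebsch-Gordan coefficients and harmonic basis functions.

Scalings, shears and boosts generate non-compact groups, and Lang & Weiler (2021) left this case as their main open problem. They pointed to groups of type I, for which a direct integral decomposition replaces the Peter-Weyl theorem. This class contains all real algebraic groups (Dixmier, 1957). Several individual groups have been treated since then; see Section 5. In this work we show that a general solution describing all equivariant layers does not exist.

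Our construction is motivated by the canonical commutation relations. The shears $z\,\partial_{x_j}$ and $x_j\,\partial_w$ of a space with coordinates $(z,x,w)$ commute like momentum and position. Every differential operator with polynomial coefficients is built from momenta and positions. We use this to store a system of differential equations in a *finite-dimensional* representation, so that the symmetry constraint becomes that system. Our main contributions are as follows:

- We prove a *structure theorem 4.1 for steerable kernel spaces*. It identifies exactly which spaces occur for constraints with rational data, and shows that one group acting on $\mathbb R^8$ produces all of them.
- Corollary 4.2 deduces that the kernel constraint is *unsolvable* in three senses. One cannot decide whether it has a nonzero solution, its nonzero solutions may all be uncomputable, and its solution space may have no basis. The last statement involves no notion of algorithm.
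- Theorem 4.3 transfers these results to *scalar fields*, where Clebsch-Gordan coefficients and endomorphisms are trivial.
- We give examples on $\mathbb R^6$. Existence is already undecidable there, and one explicit constraint has a nonzero solution if and only if the Collatz conjecture is false.

**Outline.** Section 2 states the kernel constraint and Section 3 introduces the objects used in the construction. Section 4 contains the results and a sketch of the proof. Sections 5 and 6 discuss prior work and examples. Complete proofs are given in the appendix.

## 2 Symmetry-constrained Layers and their Kernels

**The Steerable Kernel Constraint.** Let $G\le \mathrm{GL}(d,\mathbb R)$ be a closed subgroup with finite-dimensional representations $\rho_{\rm in},\rho_{\rm out}$ on $V_{\rm in},V_{\rm out}$. Representations are complex unless stated otherwise. The group $\mathbb R^d\rtimes G$ acts on fields of type $\rho$ by $f\mapsto\rho(g)\circ f\circ(tg)^{-1}$. An *equivariant layer* is a continuous linear map
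$$C_c^\infty(\mathbb R^d,V_{\rm in})\to C^\infty(\mathbb R^d,V_{\rm out})$$
that commutes with these actions.

A continuous linear map commuting with translations is the convolution with a unique distribution $K$ with values in $\mathrm{Hom}(V_{\rm in},V_{\rm out})$ (Hörmander, 1990, Theorem 4.2.1). A change of variables shows that it is equivariant exactly if
$$K(gy)=|\det g|^{-1}\,\rho_{\rm out}(g)\,K(y)\,\rho_{\rm in}(g)^{-1}\qquad\forall\, g\in G;\tag{1}$$
see also Jenner & Weiler (2022). We call the solutions of Eq. (1) *steerable kernels*. Spaces of distributions and of tempered distributions carry their weak topologies. An *isomorphism* is a linear homeomorphism.

**Functions and Distributions.** For compact $G$, convolution with an invariant mollifier approximates every steerable kernel by steerable functions. Little is then lost by solving Eq. (1) pointwise, one orbit at a time.

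This fails for non-compact groups. Take $G=\mathbb R^\times$ acting on scalar fields on $\mathbb R$. The pointwise solution $1/|y|$ does not extend to a steerable distribution, and the actual steerable kernels are the multiples of $\delta$. A description of all layers therefore has to include distributions. Familiar examples for non-compact groups are differential operators, Riesz transforms, and the retarded propagator of the wave equation.

**Rational Constraints.** To speak of algorithms, we describe a constraint by finitely many generators. This is the input format of numerical solvers for finite-dimensional equivariance constraints (Finzi et al., 2021).

**Definition 2.1 (Rational Constraint).** The constraint (1) is *rational* if the following hold.

1. $G$ is generated by finitely many groups $\exp(\mathbb RX)$, with $X$ a rational matrix, and finitely many diagonal matrices with entries $\pm1$.
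2. These $X$ and these diagonal matrices act on $V_{\rm in}$ and $V_{\rm out}$ by matrices with entries in $\mathbb Q(\mathrm i)$.

## 3 Building Blocks of the Construction

We first define the spaces that will turn out to be the kernel spaces, and then the group that realizes them. The remaining paragraphs introduce the systems of equations that connect the two.

**Effective Spaces.** Let $\mathbb N=\{0,1,\dots\}$ and let $\mathcal A_n$ be the space of arrays $\mathbb N^n\to\mathbb C$ of at most polynomial growth. It carries the weak topology given by pairing with rapidly decreasing arrays.

**Definition 3.1 (Effective Space).** A *relation* is an equation $\sum_k\gamma_ku_k=0$ with finitely many nonzero coefficients $\gamma_k\in\mathbb Q(\mathrm i)$. An *effective space* is the space of all $u\in\mathcal A_1$ that satisfy every relation printed by some program. The program may run forever.

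**The Heisenberg Group with Dilations.** Let $n\ge2$. Write points of $\mathbb R^{2n+2}$ as $(z,x,w)$, with $z,w\in\mathbb R$ and $x\in\mathbb R^{2n}$. We identify $x$ with $(\zeta_1,\dots,\zeta_n)\in\mathbb C^n$.

**Definition 3.2 (The Groups $G_n$).** The group $G_n\le\mathrm{GL}(2n+2,\mathbb R)$ consists of the maps
$$(z,x,w)\mapsto(\lambda z,\ \ Dx+za,\ \ \mu w+b\cdot x+cz).$$
Here $\lambda,\mu\in\mathbb R^\times$, $a,b\in\mathbb R^{2n}$ and $c\in\mathbb R$. The matrix $D$ multiplies each $\zeta_j$ by a number $\nu_j\in\mathbb R^\times$, where $\nu_1^2=\dots=\nu_n^2$.

This is a real algebraic group of triangular matrices, so it is solvable and of type I. It is the semidirect product of its diagonal subgroup $T$ and a Heisenberg group. The Lie algebra $\mathfrak h$ of the latter has a basis that acts on distributions by
$$A_j=z\,\partial_{x_j},\qquad B_j=x_j\,\partial_w,\qquad C=z\,\partial_w,\qquad [A_j,B_l]=\delta_{jl}C .$$

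**Differential Equations on the Sphere.** Let $\mathcal U_n$ be the space of distributions on $\mathbb R^{2n}$ with $u(Dx)=u(x)$ for all $D$ as above. These correspond to the distributions on $S^{2n-1}$ that are even in each $\zeta_j$.

**Definition 3.3 (Sphere System).** A *sphere system* is a finite list of equations $P_1u_1+\dots+P_ru_r=0$ for unknowns $u_1,\dots,u_r\in\mathcal U_n$. Each $P_j$ is a $\mathbb Q(\mathrm i)$-linear combination of monomials $x^\beta\partial^\alpha$ with $|\beta|-|\alpha|$ even and nonnegative. All monomials in one equation transform by the same character under conjugation with the matrices $D$.

The following computation shows how such equations relate to $G_n$. For $F=\delta'(z)\,u(x)\,w$, we have
$$(B_1A_2-B_2A_1)F=-\delta(z)\,(x_1\partial_{x_2}-x_2\partial_{x_1})u .$$
Moreover, every product of three or more operators from $\mathfrak h$ annihilates $F$. A differential equation for $u$ has thus become a linear relation in a finite-dimensional representation of $\mathfrak h$.

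**Shifts and Recurrences.** On $\mathcal A_n$ define
$$(S_j^*u)(m)=u(m+e_j),\qquad (S_ju)(m)=u(m-e_j),$$
where the second value is zero if $m_j=0$. The operator $\Pi_j=1-S_jS_j^*$ keeps only the entries with $m_j=0$. For $n=1$ we omit the index $j$.

**Definition 3.4 (Shift System, Recurrence System).** A *shift system on $\mathbb N^n$* is a finite list of homogeneous linear equations for finitely many arrays in $\mathcal A_n$. Its coefficients are noncommutative polynomials in the $S_j,S_j^*$ over $\mathbb Q(\mathrm i)$.

A *recurrence system* has finitely many unknowns $c_j\in\mathcal A_2$, viewed as sequences $m\mapsto c_j(m)\in\mathcal A_1$. Each of its finitely many equations states that a finite sum of terms $R\,c_j(am+b)$ vanishes for all $m\in\mathbb N$. Here $a,b\in\mathbb N$, and $R$ is a polynomial in $S,S^*$ over $\mathbb Q(\mathrm i)$. A *scalar* recurrence system is defined in the same way, with $c_j(m)\in\mathbb C$ and $R\in\mathbb Q(\mathrm i)$.

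## 4 A Structure Theorem for Steerable Kernel Spaces

The kernel constraint is a finite list of first-order linear equations, together with parity conditions. In a suitable basis it becomes a computable list of relations. Our main theorem says that nothing more can be said about its solution space, even if the group is fixed.

**Theorem 4.1 (Structure of Steerable Kernel Spaces).** *For a topological vector space $E$, the following are equivalent:*

*(a) $E$ is isomorphic to the space of tempered steerable kernels of a rational constraint, for some group in some dimension.*

*(b) $E$ is isomorphic to an effective space.*

*(c) $E$ is isomorphic to the space of tempered steerable kernels of a rational constraint with $G=G_3\le\mathrm{GL}(8,\mathbb R)$ and trivial $\rho_{\rm in}$.*

*The passages between constraints and programs are computable. For the constraints constructed in (b)$\Rightarrow$(c), every steerable kernel is tempered, and the two weak topologies on the kernel space agree.*

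*Proof.* We give the outline here and the details in Appendices A to C. The implication (c)$\Rightarrow$(a) is trivial, and (a)$\Rightarrow$(b) follows by expanding kernels in Hermite functions (Proposition C.2). An effective space $E$ is transformed as follows:
$$\begin{aligned}
E\ &\overset{(1)}{\cong}\ \text{solutions of a recurrence system}&&\text{(Proposition A.1)}\\
&\overset{(2)}{\cong}\ \text{solutions of a shift system on }\mathbb N^3&&\text{(Proposition A.2)}\\
&\overset{(3)}{\cong}\ \text{solutions of a sphere system on }S^5&&\text{(Proposition B.2)}\\
&\overset{(4)}{\cong}\ G_3\text{-steerable kernels}&&\text{(Proposition C.1).}
\end{aligned}$$
In step (1), the recurrence runs a machine that checks the relations one after another. Step (2) expresses the substitutions $m\mapsto am+b$ by shifts, using one auxiliary index. In step (3), arrays become coefficients of harmonic basis functions. Step (4) stores the resulting differential equations in a finite-dimensional representation. In each step the auxiliary unknowns are uniquely determined by the original ones, so no additional solutions are created. $\square$

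Call a kernel *computable* if its values on every computable sequence of test functions form a computable sequence. We use this property only for one explicit sequence, given in Appendix C.

**Corollary 4.2 (Unsolvability of the Kernel Constraint).** *Consider rational constraints with $G=G_3$ and trivial $\rho_{\rm in}$.*

1. *The existence of a nonzero tempered steerable kernel is a $\Sigma^0_2$-complete problem. Neither the existence nor the non-existence of a nonzero equivariant layer is semi-decidable.*
2. *For some $\rho_{\rm out}$, the kernel space is infinite-dimensional, but its only computable element is $0$.*
3. *For some $\rho_{\rm out}$, the identity of the kernel space is not the pointwise limit of a sequence of continuous $\mathbb R$-linear maps of finite rank. In particular, there are no steerable kernels $K_j$ and continuous linear functionals $\lambda_j$ such that*
$$K=\sum\nolimits_{j=1}^\infty\lambda_j(K)\,K_j\qquad\text{for every steerable kernel }K.$$

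By Theorem 4.1, it suffices to exhibit effective spaces with these properties. This is done in Appendix D.

The representations $\rho_{\rm out}$ used above are in general neither irreducible nor unitary. One might hope that the problem disappears for better behaved features. The next theorem, proven in Appendix E, shows that it does not. Between scalar fields the identity layer $\delta$ is always equivariant, and the question is what else is.

**Theorem 4.3 (Scalar Fields).** *From a program defining an effective space $E$, one can compute rational generators of a closed group $H$ of triangular matrices with the following property. The real-valued $H$-steerable kernels between trivial representations form a space isomorphic to $\mathbb R\delta\oplus E$, with $E$ viewed as a real space.*

*Hence it is undecidable whether a matrix group admits an equivariant layer between scalar fields other than the multiples of the identity. Such layers may exist without any of them being computable, and the space of scalar layers may have no Schauder basis.*

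**Remark 4.4.** We comment on the scope of these results.

- Part 3 of the corollary also excludes parameterizations by freely chosen profiles, analogous to the radial profiles of the compact case. Hermite expansions converge in the space $\mathcal S'(\mathbb R^m)^r$ of tempered distributions. The kernel space is therefore not isomorphic to this space or to any complemented subspace of it. In particular, no continuous projection onto the steerable kernels can replace Haar averaging.
- A complex $\rho_{\rm out}$ can be regarded as a real representation with the same kernels. Corollary 4.2 therefore holds for real feature fields too.
- The theorems concern the space of *all* layers, and the kernels that we construct are singular. They do not prevent useful descriptions of restricted classes, such as pointwise solutions on one orbit or layers that are bounded on $L^2$.

## 5 Related Work

The kernel constraint was solved for $\mathrm{SO}(3)$ by Weiler et al. (2018), for subgroups of $\mathrm O(2)$ by Weiler & Cesa (2019), and for all compact groups by Lang & Weiler (2021). Cesa et al. (2022) turned the general solution into an implementation. Jenner & Weiler (2022) introduced the distributional formulation that we use. For non-compact groups, Zhdanov et al. (2024) constructed $\mathrm O(p,q)$-steerable kernels from Clifford algebras, and Garbarz (2026) derived kernel bases for several groups including the Lorentz group. Finzi et al. (2021) compute the equivariant maps between finite-dimensional representations of arbitrary matrix groups. Our results show that their algorithm has no counterpart for fields.

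Equivariant distributions are also studied in representation theory. Aizenbud & Gourevitch (2009) give vanishing criteria for reductive groups. Aizenbud et al. (2016) prove finiteness theorems for actions with finitely many orbits. Gourevitch et al. (2019) construct equivariant distributions for solvable groups by analytic continuation. We know of no earlier undecidability result for such distributions, and of no earlier determination of the spaces that they can form.

For general linear differential equations with polynomial coefficients, the existence of power series solutions and of polynomial solutions is undecidable (Denef & Lipshitz, 1984; Abramov & Petkovšek, 2012). These are the closest earlier results. They allow arbitrary equations and treat formal or polynomial solutions. We are restricted to the equations expressing equivariance under a linear group, and have to control every distributional solution.

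Several ideas in our proofs are classical. The form of Theorem 4.1 is modeled on the embedding theorem of Higman (1961), in which finitely many group relations enforce an enumerable list of them. The encoding of counters by prime exponents is due to Minsky (1967) and Conway (1972). The tangential Cauchy-Riemann equations on spheres were analyzed by Folland (1972). Nuclear spaces without the bounded approximation property were found by Dubinsky (1981) and Vogt (1983), and our proof of Corollary 4.2(3) adapts their obstruction in dual form. Berg & Meinardus (1994) expressed the Collatz problem by linear functional equations.

## 6 Example Applications

Propositions A.2, B.2 and C.1 give a recipe that turns any *scalar* recurrence system into a rational constraint for $G_2\le\mathrm{GL}(6,\mathbb R)$ with an isomorphic solution space. We apply it to two systems.

**Example 6.1 (The Collatz Problem).** Consider
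$$c(2m)=c(m),\qquad c(2m+1)=c(3m+2),\qquad c(0)=c(1)=0 .$$
A solution is constant along Collatz trajectories, so it vanishes at every integer whose trajectory reaches $1$. Conversely, the indicator function of the positive integers that never reach $1$ is a solution. The recipe therefore yields an explicit representation of $G_2$ that admits a nonzero equivariant layer from scalar fields if and only if the Collatz conjecture is false.

**Example 6.2 (The Halting Problem).** Take a counter machine with a distinguished halting state, and let it loop once it arrives there. Use the recurrence (2) of Appendix A with scalar unknowns and all $\Lambda_q=1$. Leave only the initial value $c_{q_0}(1)$ free, and require the unknown of the halting state to vanish.

As shown in that appendix, every solution is a multiple of the indicator function of the run. The kernel space thus has dimension zero if the machine halts and dimension one otherwise. Existence of a nonzero layer is therefore undecidable on $\mathbb R^6$, even under the promise that there is at most one learnable parameter. If the machine searches for a contradiction in ZFC, a nonzero layer exists exactly if ZFC is consistent.

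## 7 Conclusions and Future Work

For compact groups, representation theory reduces the design of equivariant layers to the choice of coefficients in a known basis. We showed that this does not extend to groups of type I. One solvable algebraic group already produces every kernel space that any rational constraint can produce, including spaces without a basis and spaces without nonzero computable elements. A Wigner-Eckart theorem for non-compact groups must therefore restrict either the class of groups or the class of layers.

Our construction relies on a Heisenberg radical and says nothing about reductive groups such as the Lorentz group. It also needs six dimensions. We do not know whether the existence of equivariant layers is decidable in dimensions up to five.

# Appendix

Appendices A to C prove Theorem 4.1, Appendix D proves Corollary 4.2, and Appendix E proves Theorem 4.3. All constructions are explicit finite procedures, which gives the computability claims.

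We use the following standard facts on homogeneous distributions (Gelfand & Shilov, 1964, §I.3.11; Hörmander, 1990, Theorems 2.3.5, 3.2.3 and 7.1.18).

- **(H1)** On $\mathbb R$, the homogeneous distributions of a given degree and parity form a one-dimensional space.
- **(H2)** Let $O$ be an open subset of a Euclidean space. A distribution on $\mathbb R^m\times O$ supported in $\{0\}\times O$ is locally a finite sum $\sum_\alpha\partial^\alpha\delta\otimes F_\alpha$. It therefore vanishes if it is homogeneous of degree $>-m$ in the first variable.
- **(H3)** A homogeneous distribution of degree $>-m$ on $\mathbb R^m\setminus\{0\}$ has a unique homogeneous extension to $\mathbb R^m$. Homogeneous distributions on $\mathbb R^m$ are tempered.

We also need a continuity criterion for linear maps between spaces of arrays. Suppose that each output entry is a finite combination of input entries. Suppose further that the indices of these entries, and the sum of the absolute values of the coefficients, are bounded by a polynomial in the output index. Then the map preserves polynomial growth. It is continuous because its transpose preserves rapid decay. We call such maps *moderate*.

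## A From Effective Spaces to Shift Systems

**Proposition A.1.** *Every effective space $E$ is isomorphic to the solution space of a recurrence system.*

*Proof.* **Checking relations with finitely many operations.** On triples $(u,v,h)\in\mathcal A_1^3$, consider the linear operations
$$\mathsf{load}:\ v\leftarrow u,\qquad \mathsf{shift}:\ v\leftarrow S^*v,\qquad \mathsf{add}_j:\ h\leftarrow h+\mathrm i^j\,\Pi v\quad(j=0,1,2,3).$$
Two further letters, $\mathsf{test}$ and $\mathsf{blank}$, act as the identity.

After clearing denominators, a relation says that a finite sum of terms $\mathrm i^ju_k$ vanishes, with repetitions allowed. Represent each term by $\mathsf{load}$, followed by $k$ copies of $\mathsf{shift}$ and by $\mathsf{add}_j$. End each relation with $\mathsf{test}$, and concatenate these words in the order in which the program prints the relations. Apply the resulting word to $(u,0,0)$. By induction on the number of tests, $h=0$ at every test if and only if $u\in E$.

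**Producing the word.** A counter machine has a finite set $Q$ of states and finitely many counters with values in $\mathbb N$. Each state carries one of two kinds of instruction:

- increment counter $j$ and go to $q'$;
- if counter $j$ is positive, decrement it and go to $q'$, and otherwise go to $q''$.

Any program can be compiled into a counter machine (Minsky, 1967). We thus obtain a machine with a letter attached to each state whose run from the state $q_0$ and zero counters is infinite and, ignoring blanks, spells the word above. Let $\Lambda_q$ be the operation attached to $q$.

Choose distinct odd primes $p_j$, one for each counter. Encode the counter values $n_j$ at time $t$ by $m=2^t\prod_jp_j^{n_j}$. A step of the machine is then given by a map $F$ on $Q\times\mathbb N_{\ge1}$:
$$F(q,m)=\begin{cases}(q',\,2p_jm)&\text{for an increment,}\\ (q',\,2m/p_j)&\text{for a decrement with }p_j\mid m,\\ (q'',\,2m)&\text{for a decrement with }p_j\nmid m.\end{cases}$$
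The map $F$ raises the exponent of $2$ in $m$ by exactly one.

**The recurrence.** For each $q\in Q$, take an unknown $c_q$ with values $c_q(m)\in\mathcal A_1^3$. Impose
$$c_{q'}(m')=\sum_{F(q,m)=(q',m')}\Lambda_q\,c_q(m)\qquad(q'\in Q,\ m'\ge2).\tag{2}$$
As initial conditions, require $c_q(0)=0$ for all $q$ and $c_q(1)=0$ for $q\ne q_0$. Require also that $c_{q_0}(1)$ has the form $(u,0,0)$. Finally, require the third component of $c_q$ to vanish identically whenever $q$ carries the letter $\mathsf{test}$.

This is a recurrence system. Indeed, the possible values of $m$ in Eq. (2) are $m'/(2p_j)$, $p_jm'/2$ and $m'/2$. Which of them occur depends only on $q'$ and on $m'$ modulo $L=2\prod_jp_j$. On each progression $m'=L\ell+b$ with $2\le b\le L+1$, those that occur are affine functions of $\ell$ with coefficients in $\mathbb N$. The initial conditions are equations with slope $a=0$.

By induction on the exponent of $2$ in $m'$, Eq. (2) and the initial conditions determine all $c_q$ from $u$. The solution vanishes away from the points $F^t(q_0,1)$. At the $t$-th such point, it is the result of applying the first $t$ letters of the run to $(u,0,0)$. The test equations therefore hold exactly if $u\in E$.

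At that point we have $t\le m$. The $k$-th entry of each component involves only $u_0,\dots,u_{k+t}$, with coefficients of total absolute value at most $t+1$. Hence $u\mapsto(c_q)_q$ is moderate. So is its inverse, which reads off $c_{q_0}(1)$. $\square$

**Proposition A.2.** *The solution space of a recurrence system is isomorphic to that of a shift system on $\mathbb N^3$. For a scalar recurrence system, $\mathbb N^2$ suffices.*

*Proof.* Use indices $(m_1,m_2,k)$ and suppress $k$, which is absent in the scalar case. Represent each unknown $c$ by the array $U$ with $U(m_1,0)=c(m_1)$ and $\Pi_2U=U$. For each slope $a$ occurring in the system, add an unknown $U_a$ with
$$\Pi_2U_a=U,\qquad S_2^*U_a=(S_1^*)^aU_a .$$
These equations have the unique solution $U_a(m_1,m_2)=c(m_1+am_2)$, which depends moderately on $c$.

The array $\Pi_1(S_1^*)^bU_a$ has the entry $c(am_2+b)$ at $(0,m_2)$ and vanishes for $m_1>0$. Substitute it for each term $c(am+b)$, and replace $S,S^*$ by $S_3,S_3^*$. This turns each recurrence into an equivalent shift equation. $\square$

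## B From Shift Systems to Sphere Systems

By (H3), the space $\mathcal U_n$ is isomorphic to the space of distributions on $S^{2n-1}$ that are even in each $\zeta_j$. Explicitly, a distribution on the sphere acts on a test function $\varphi$ on $\mathbb R^{2n}$ through the function $\theta\mapsto\int_0^\infty\varphi(t\theta)\,t^{2n-1}dt$.

The left-hand side of an equation in a sphere system is homogeneous of nonnegative degree. By (H2), the equation holds as soon as it holds away from $x=0$. In particular, multiplying it by $|x|^2$ does not change its solutions.

Write $\partial_j=\partial/\partial\zeta_j$ and $\bar\partial_j=\partial/\partial\bar\zeta_j$. For $m\in\mathbb N^n$ and $1\le j,l\le n$, put
$$f_m=\frac{|m|!}{m!}\,\frac{\zeta^{2m}}{|x|^{2|m|}},\qquad L_{jl}=\zeta_j\bar\partial_l-\zeta_l\bar\partial_j .$$

**Lemma B.1 (Harmonic Basis Functions).** *The map $u\mapsto\sum_mu(m)f_m$ is an isomorphism from $\mathcal A_n$ onto the common null space of the $L_{jl}$ in $\mathcal U_n$.*

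*Proof.* Distributions on the sphere are the series of spherical harmonics whose $L^2$-norms grow polynomially in the degree. The operators $L_{jl}$ preserve degrees, annihilate $|x|^2$ and commute with the Laplacian. They therefore act on each degree separately.

If a homogeneous harmonic polynomial $h$ is annihilated by all $L_{jl}$, then
$$0=\sum\nolimits_j\partial_jL_{jl}h=\Big(n-1+\sum\nolimits_j\zeta_j\partial_j\Big)\bar\partial_lh .$$
The operator in parentheses is injective on polynomials since $n\ge2$, so $h$ is holomorphic. Conversely, holomorphic monomials are harmonic, mutually orthogonal, and annihilated by the $L_{jl}$. The even ones are the multiples of the $f_m$ on the sphere.

For the normalized measure, $\|\zeta^\alpha\|^2=(n-1)!\,\alpha!/(n-1+|\alpha|)!$. Hence
$$\|f_m\|^2=\binom{2|m|+n-1}{n-1}^{-1}\binom{2|m|}{|m|}^{-1}\prod_j\binom{2m_j}{m_j}.$$
Since $4^k/(2k+1)\le\binom{2k}{k}\le4^k$, both $\|f_m\|$ and $\|f_m\|^{-1}$ are polynomially bounded. A series in the $f_m$ is thus a distribution exactly if its coefficients grow polynomially, and it is smooth exactly if they decrease rapidly. This gives the bijection and its continuity in both directions. $\square$

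**Proposition B.2.** *For $n\ge2$, the solution space of a shift system on $\mathbb N^n$ is isomorphic to that of a sphere system on $S^{2n-1}$.*

*Proof.* Introduce a new unknown for each partial product of shifts applied to an unknown. We may then assume that every equation is a constant-coefficient relation among the unknowns, or has the form $v=S_j^*u$ or $v=S_ju$.

Impose the equations $L_{jl}u=0$ on all unknowns, including those added below, and identify their solutions with arrays by Lemma B.1. The operators
$$N_j=\tfrac12\big(\zeta_j\partial_j-\bar\zeta_j\bar\partial_j\big),\qquad Y_j=|x|^{-2}\zeta_j^2\,\Big(1+\sum\nolimits_lN_l\Big)$$
satisfy $N_jf_m=m_jf_m$ and $Y_jf_m=(m_j+1)f_{m+e_j}$. On arrays this means
$$(N_ju)(m)=m_j\,u(m),\qquad (Y_ju)(m)=m_j\,u(m-e_j).$$
Consequently,
$$\begin{aligned}v=S_j^*u&\iff Y_jv=N_ju,\\ v=S_ju&\iff v=Y_ju'\ \text{ and }\ (N_j+1)u'=u\ \text{ for some }u'.\end{aligned}$$
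The array $u'$ is unique and depends moderately on $u$. We add it as an unknown.

Multiply each equation containing $Y_j$ by $|x|^2$. All equations now have polynomial coefficients over $\mathbb Q(\mathrm i)$ and are homogeneous of degree $0$ or $2$. Each has a definite parity in every $\zeta_j$. They therefore form a sphere system. $\square$

## C From Sphere Systems to Steerable Kernels

**Proposition C.1.** *For every sphere system on $S^{2n-1}$, there is a rational constraint with $G=G_n$ and trivial $\rho_{\rm in}$ whose kernel space is isomorphic to the solution space of the system. All of its steerable kernels are tempered, and the two weak topologies agree on them.*

*Proof.* Let the system have $r$ unknowns. After multiplying equations by powers of $|x|^2$, we may assume that $|\beta|-|\alpha|$ has the same value $e\ge0$ for all monomials $x^\beta\partial^\alpha$ in the system. Choose $s$ with $|\alpha|\le s$ for all of them. Let $G_n$ act on distributions by $g\cdot F=F\circ g^{-1}$.

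**The diagonal subgroup.** Define the character $\vartheta(\lambda,D,\mu)=|\lambda|\,\lambda^s\mu^{-s-e}$ of $T$. We claim that the distributions with $t\cdot F=\vartheta(t)F$ for all $t\in T$ are exactly
$$F=\delta^{(s)}(z)\,u(x)\,w^{s+e},\qquad u\in\mathcal U_n.\tag{3}$$
Indeed, pairing $F$ with a test function in $(x,w)$ gives a distribution in $z$ of degree $-s-1$ and parity $(-1)^s$. By (H1), this is a multiple of $\delta^{(s)}$. Hence $F$ is the tensor product of $\delta^{(s)}$ with a distribution in $(x,w)$. The same argument splits off the factor $w^{s+e}$. The remaining condition is $u(Dx)=u(x)$.

**The Heisenberg algebra.** Let $\mathfrak U$ be the complex enveloping algebra of $\mathfrak h$, graded by $\deg A_j=\deg B_j=1$ and $\deg C=2$. The monomials $B^\beta A^\alpha C^j$ form a basis of $\mathfrak U$. They act on distributions by
$$x^\beta\partial_x^\alpha\ z^{|\alpha|+j}\ \partial_w^{|\beta|+j}.$$
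If such a monomial has degree greater than $N=2s+e$, then $|\alpha|+j>s$ or $|\beta|+j>s+e$. The two-sided ideal $\mathfrak U_{>N}$ therefore annihilates every distribution of the form (3).

For an operator $P$ of the system, define $\widetilde P\in\mathfrak U$ by the substitution
$$x^\beta\partial^\alpha\ \mapsto\ B^\beta A^\alpha C^{s-|\alpha|}.$$
This element has degree $N$ and acts as $P\,z^s\partial_w^{s+e}$. For $F$ as in Eq. (3), we get
$$\widetilde PF=(-1)^s\,s!\,(s+e)!\ \delta(z)\,(Pu)(x).\tag{4}$$

**The representation.** Let $R\subseteq\mathfrak U^r$ be the linear span of the rows $(\widetilde P_1,\dots,\widetilde P_r)$, one for each equation. Put
$$M=\mathfrak U^r\big/\big(R+\mathfrak U_{>N}^r\big).$$
Since $\mathfrak hR\subseteq\mathfrak U_{>N}^r$, this is a finite-dimensional left $\mathfrak U$-module. The algebra $\mathfrak h$ acts nilpotently, so the action integrates to the Heisenberg group.

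Let $T$ act on $\mathfrak U^r$ by conjugation, multiplied by $\vartheta$. By Definition 3.3, each row is an eigenvector, so this action descends to $M$. It satisfies $t(Xm)=(tXt^{-1})(tm)$ for $X\in\mathfrak h$ and $m\in M$. The two actions therefore combine to a representation of $G_n$.

A linear map $\Psi$ from $M$ to distributions is $G_n$-equivariant exactly if it commutes with $T$ and $\mathfrak h$. For the nontrivial direction, note that $\tau\mapsto e^{-\tau X}\cdot\Psi(e^{\tau X}m)$ has derivative zero for $X\in\mathfrak h$.

Such a map amounts to a choice of the images $F_1,\dots,F_r$ of the $r$ generators. These must be $\vartheta$-eigenvectors satisfying the relations in $R+\mathfrak U_{>N}^r$. By Eq. (3), they correspond to $u_1,\dots,u_r\in\mathcal U_n$. The relations in $\mathfrak U^r_{>N}$ hold automatically. By Eq. (4), those in $R$ hold exactly if $(u_1,\dots,u_r)$ solves the sphere system.

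**The kernels.** Set $V_{\rm in}=\mathbb C$ and $V_{\rm out}=M^*$, and let $\rho_{\rm out}(g)$ be $|\det g|$ times the dual representation. An $M^*$-valued distribution $K$ satisfies Eq. (1) exactly if
$$\langle K(gy),m\rangle=\langle K(y),g^{-1}m\rangle\qquad\text{for all }g\in G_n,\ m\in M.$$
This says that $m\mapsto\langle K,m\rangle$ is equivariant. Steerable kernels thus correspond bijectively to solutions of the sphere system.

The components of $K$ are polynomial differential operators applied to the distributions (3). They are tempered, and depend continuously on the $u_j$ as tempered distributions. Conversely, the $u_j$ are recovered by pairing $K$ with compactly supported test functions. This proves the topological statements.

Finally, $G_n$ is generated by the flows of $A_j,B_j,C$, three one-parameter groups of dilations, and sign changes. In a basis of $M$ consisting of classes of monomials, these generators act by matrices over $\mathbb Q(\mathrm i)$. The constraint is therefore rational. $\square$

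Together, Propositions A.1, A.2, B.2 and C.1 prove (b)$\Rightarrow$(c). We record two features of the construction for later use.

First, trace a sequence $u\in E$ through the four steps. Up to a nonzero factor independent of $k$, its entry $u_k$ is the value of one fixed component of $K$ on the test function
$$\varphi_1(z)\,\varphi_2(|x|)\,\varphi_3(w)\ \overline{f_{(1,0,k)}(x)}\ \|f_{(1,0,k)}\|^{-2}.$$
Here the $\varphi_j$ are suitable fixed computable bump functions, with $\varphi_2$ supported in $(0,\infty)$. Hence a nonzero computable kernel yields a nonzero computable element of $E$.

Second, in the basis dual to the monomial basis, ordered by degree, $\rho_{\rm out}$ is triangular, and $T$ acts by real diagonal matrices.

It remains to prove (a)$\Rightarrow$(b).

**Proposition C.2.** *The space of tempered steerable kernels of a rational constraint is isomorphic to an effective space.*

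*Proof.* Let $H_\alpha$, $\alpha\in\mathbb N^d$, be the Hermite polynomials, and put
$$h_\alpha(y)=H_\alpha(y)\,e^{-|y|^2/2}\Big/\Big\lfloor\sqrt{2^{|\alpha|}\alpha!}\Big\rfloor.$$
The $L^2$-norms of these functions lie between two positive constants. Their span is dense in the Schwartz space, and $K\mapsto(K(h_\alpha))_\alpha$ identifies tempered distributions with arrays of polynomial growth (Reed & Simon, 1980, Theorems V.13 and V.14). List all matrix entries by increasing $|\alpha|$. This identifies the tempered kernels with $\mathcal A_1$.

Let $\rho$ be the representation on $\mathrm{Hom}(V_{\rm in},V_{\rm out})$. Eq. (1) states that $K(\varphi\circ g^{-1})=\rho(g)K(\varphi)$ for all test functions $\varphi$. For a group $\exp(\mathbb RX)$, this is equivalent to
$$-K\big((Xy)\cdot\nabla\varphi\big)=d\rho(X)\,K(\varphi).$$
By density, it suffices to impose the conditions for $\varphi=h_\alpha$. The function $(Xy)\cdot\nabla h_\alpha$ is a rational polynomial times the Gaussian, hence a computable finite rational combination of the $h_\beta$. A diagonal sign matrix maps $h_\alpha$ to $\pm h_\alpha$. The constraint is thus a computable list of relations. $\square$

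## D Proof of Corollary 4.2

### D.1 Undecidability

Given a program $e$, print the relation $u_k=0$ whenever $e$ is found to halt on input $k$. The resulting effective space is nonzero exactly if $e$ fails to halt on some input. This property is $\Sigma^0_2$-complete (Soare, 1987, Chapter IV), so neither it nor its negation is semi-decidable. Theorem 4.1 transfers this lower bound both to tempered kernels and to arbitrary ones.

For the upper bound, let $E$ be an effective space. It is nonzero exactly if there are $k,s\in\mathbb N$ such that $E$ meets the set
$$\big\{u:\ u_k=1,\ \ |\mathrm{Re}\,u_j|,\,|\mathrm{Im}\,u_j|\le s(1+j)^s\ \text{ for all }j\big\}.$$
This set is compact in the product topology, and each relation is a closed condition. So $E$ meets it exactly if, for every $N$, it contains a solution of the relations printed in the first $N$ steps. For given $k,s,N$ this is a finite rational linear program. The condition $E\neq0$ thus has the form $\exists\,\forall\,$(decidable). By Proposition C.2, so does the existence of a nonzero tempered kernel. $\square$

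### D.2 A Space without Nonzero Computable Elements

Regard the $e$-th program as an attempt to approximate the entries of a sequence $v$ to any requested accuracy. For all $e$ in parallel, search for an index $j$, a number $\kappa\in\{0,\frac12\}$, and outputs of the program which certify $v_{2e}-\kappa v_j\ne0$. At the first success for $e$, print the relation
$$u_{2e}=\kappa\,u_j$$
and end the search for this $e$. Let $E$ be the resulting effective space.

Suppose that program $e$ computes a sequence $v$ with $v_j\neq0$ for some $j$. Then one of $v_{2e}$ and $v_{2e}-\frac12v_j$ is nonzero, so the search for $e$ succeeds. The relation printed for $e$ fails for $v$. Hence $E$ contains no nonzero computable sequence.

Define an operator $\Gamma$ on $\ell^\infty$ by $(\Gamma u)_{2e}=\kappa u_j$ for each printed relation, with all other entries zero. Its norm is at most $\frac12$. For every bounded $f$ supported on the odd indices, $(1-\Gamma)^{-1}f$ lies in $E$ and agrees with $f$ on these indices. So $E$ is infinite-dimensional. The first observation after Proposition C.1 completes the proof. $\square$

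### D.3 A Space without a Basis

Consider pairs $c=(u,v)$ of arrays indexed by integers $p,q,j\ge1$, with polynomial growth in $p+q+j$. Listing the entries by increasing $p+q+j$ identifies these pairs with $\mathcal A_1$. Let $E$ be the effective space defined by
$$v_{p,q,j}=j^{\,q+2}\left(\frac{u_{p,q,j+1}}{(j+1)^p}-\frac{u_{p,q,j}}{j^{\,p}}\right).\tag{5}$$
We call the entries with fixed $(p,q)$ a *block*. For $s\in\mathbb N$, put
$$\|c\|_s=\sup_{p,q,j}\ (p+q+j)^{-s}\max\big(|u_{p,q,j}|,|v_{p,q,j}|\big),$$
and let $E_s\subseteq E$ be the Banach space on which this norm is finite. By the Banach-Steinhaus theorem, a sequence in $E$ converges exactly if it converges entrywise and is bounded in some $E_s$.

The space $E_{\rm fin}$ of finitely supported elements is dense in $E$. Indeed, every element is the limit of its restrictions to finitely many blocks. Within one block, set $u_j=0$ for $j>J$ and define $v$ by Eq. (5). The only new nonzero entry is $v_J=-J^{q+2-p}u_J$, which grows polynomially in $J$. These truncations therefore converge as $J\to\infty$.

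Suppose that $R_n:E\to E$ are continuous $\mathbb R$-linear maps of finite rank with $R_nc\to c$ for all $c$. Each $E_s$ is the union of the closed, convex, symmetric sets
$$\{c\in E_s:\ \|R_nc\|_N\le N\text{ for all }n\},\qquad N\geq 1.$$
By Baire's theorem, there are an integer $\sigma(s)\ge1$ and a constant $C_s$ such that
$$\|R_nc\|_{\sigma(s)}\le C_s\|c\|_s\qquad\text{for all }n\text{ and all }c\in E_s.\tag{6}$$
The space $R_n(E_{\rm fin})$ is finite-dimensional and therefore closed. By density,
$$R_n(E)=R_n(E_{\rm fin})\subseteq E_{\sigma(0)}.\tag{7}$$

Take $p=\sigma(0)+1$ and $q=\sigma(p)$. Let $c$ be supported in the block $(p,q)$, with $u_j=j^p$ and $v_j=0$ there. Then $c\in E_p$. Denote the entries of $R_nc$ in this block by $u^n_j$ and $v^n_j$.

By Eq. (7), $u_j^n/j^p\to0$ as $j\to\infty$, for each $n$. By Eq. (6), $|v^n_j|\le Cj^q$ with $C$ independent of $n$ and $j$. Dividing Eq. (5) by $j^{q+2}$ and summing over $j\ge J$ gives
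$$\frac{|u^n_J|}{J^p}\le C\sum_{j\ge J}j^{-2}.$$
As $n\to\infty$, the left-hand side tends to $1$. This is a contradiction for large $J$. $\square$

## E Proof of Theorem 4.3

Start from the constraint that Theorem 4.1 associates with $E$. Regard $V_{\rm out}$ as a real space $W=\mathbb R^e$, where $e\ge1$, with representation $\rho$. By the second observation after Proposition C.1, we may take $\rho$ to be triangular, with the sign generators acting diagonally.

In this appendix all kernels are real, and we use the pushforward $(g_*F)(\varphi)=F(\varphi\circ g)$. Eq. (1) then reads $\rho(g)\,g_*K=K$. For scalar fields it reads $g_*K=K$. We first replace $\rho$ by a positive character and then remove that character.

### E.1 Replacing the Representation by a Character

Let $U$ be the space with coordinates $(a_0,a,b_0,b)\in\mathbb R\times W\times\mathbb R\times W^*$. Let $H_1$ be the group acting on $\mathbb R^8\times U$ that is generated by the flows of
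$$a_j\,\partial_{b_l},\qquad a_j\,\partial_{b_0}-a_0\,\partial_{b_j}\qquad(1\le j,l\le e)\tag{8}$$
and by the maps
$$(y,a_0,a,b_0,b)\mapsto\big(gy,\ \sigma a_0,\ \sigma\gamma a,\ \sigma'b_0,\ \sigma'\gamma^{-\top}b\big),\qquad\gamma=\tau\rho(g),\tag{9}$$
where $g\in G_3$, $\sigma,\sigma'\in\mathbb R^\times$ and $\tau>0$. The flows (8) commute with each other, and the maps (9) normalize the group they generate. Let $\chi$ be the character of $H_1$ that is trivial on the flows and is given on (9) by
$$\chi=|\sigma|^{-1}\,|\sigma'|^{-e}\,\tau^{e+1}\,|\det\rho(g)|.$$

For $v\in W$, define a distribution on $U$ by
$$\Phi_v=a_0\,\partial_v\delta(a)\,\delta(b_0)-\delta(a)\,\delta'(b_0)\,\langle b,v\rangle .$$
Since $a_j\partial_v\delta(a)=-v_j\delta(a)$, it is annihilated by the vector fields (8). The $U$-component of the map (9) pushes it forward to $\chi\,\Phi_{\rho(g)v}$.

**Lemma E.1.** *The distributions on $\mathbb R^8\times U$ with $h_*F=\chi(h)F$ for all $h\in H_1$ are exactly the sums $F=\sum_jK_j\otimes\Phi_{v_j}$. Here $(v_j)$ is the basis of $W$, and $K=\sum_jK_jv_j$ is a steerable kernel.*

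*Proof.* First consider a distribution $F$ on $U$ alone that satisfies the conditions with $g=1$. It is even and homogeneous of degree $-e$ in $(a_0,a)$, and even and homogeneous of degree $-1$ in $(b_0,b)$. By (H3), it is tempered.

Let $\widehat F(a_0,a,\beta_0,\beta)$ be its Fourier transform in $(b_0,b)$. This is even and homogeneous of degree $-e$ in each of the two variables $(a_0,a),(\beta_0,\beta)\in\mathbb R^{e+1}$. By two applications of (H2), it is determined by its restriction to the set where both variables are nonzero. Invariance under (8) means
$$a_j\beta_l\,\widehat F=0,\qquad(a_j\beta_0-a_0\beta_j)\,\widehat F=0 .$$
On that set, the common zeros of these polynomials satisfy $a=\beta=0$ and $a_0\beta_0\ne0$. Where $a_0\beta_0\neq0$, homogeneity gives
$$\widehat F=|a_0\beta_0|^{-e}\,F_1(a/a_0,\ \beta/\beta_0)$$
for a distribution $F_1$ on $W\times W$, which therefore determines $F$.

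The distribution $F_1$ is annihilated by all $a_j-\beta_j$ and $a_j\beta_l$. These generate an ideal that contains all quadratic monomials and has codimension $e+1$. So the possible $F_1$ span a space of dimension at most $e+1$.

We have not yet used the condition for $\tau$. Without it, the solutions are thus spanned by the $\Phi_v$ and the further solution $\delta(a)\delta(b_0)$. The latter scales by $\tau^e$ instead of $\tau^{e+1}$. Hence $F=\Phi_v$ for some $v\in W$.

Now let $F$ be a distribution on $\mathbb R^8\times U$ as in the lemma. Pairing it with test functions on $\mathbb R^8$ and applying the first part shows that $F=\sum_jK_j\otimes\Phi_{v_j}$ for unique distributions $K_j$. By the transformation law of $\Phi_v$, the remaining conditions say that $\rho(g)\,g_*K=K$. $\square$

### E.2 Removing the Character

Write $\xi$ for a point of $\mathbb R^8\times U$, and add two coordinates $t,t'$. Let $H$ be generated by the following maps of $(\xi,t,t')$:

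1. $(h\xi,\ \chi(h)\,t,\ t')$, for $h\in H_1$;
2. $(\xi,\ t+\ell(\xi)+ct',\ t')$, for linear forms $\ell$ and $c\in\mathbb R$;
3. $(\xi,\ \pm\kappa t,\ \pm\kappa^{-1}t')$, for $\kappa>0$ and independent signs.

This group has rational generators and is triangular in a suitable order of the coordinates. It is a semialgebraic group, hence closed.

Let $F$ be an $H$-invariant distribution. Pairing it with a test function in $\xi$ gives a distribution $f(t,t')$ that is invariant under the maps in item 3 and satisfies $t'\partial_tf=0$. Hence $\partial_tf=\phi(t)\,\delta(t')$, where $\phi$ is odd and homogeneous of degree $-2$. By (H1), $\phi$ is a multiple of $\delta'$. After subtracting a multiple of $\delta(t)\delta(t')$, the distribution $f$ depends on $t'$ alone. It is then even and homogeneous of degree $0$, so it is constant. It follows that
$$F=F'(\xi)\,\delta(t)\delta(t')+F''(\xi)$$
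for unique distributions $F'$ and $F''$.

Invariance under item 2 says that $\ell F'=0$ for every linear form $\ell$, so $F'$ is a multiple of $\delta(\xi)$. Invariance under item 1 then says that $h_*F''=\chi(h)F''$ for all $h\in H_1$. Conversely, every $F$ of this form is invariant. By Lemma E.1, the scalar kernel space of $H$ is $\mathbb R\delta\oplus E$. The identification is given by tensor products with fixed distributions, and its inverse by pairings with fixed test functions, so it is an isomorphism.

The three consequences follow from Appendix D. A kernel outside $\mathbb R\delta$ exists exactly if $E\ne0$. The component of a kernel in $E$ is read off by computable test functions supported away from the origin, so a computable kernel outside $\mathbb R\delta$ yields a nonzero computable element of $E$. Finally, finite-rank approximations of the identity of $\mathbb R\delta\oplus E$ would give such approximations for $E$ after restriction and projection. $\square$
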